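# One Comparison Inequality for Inference in Vector Autoregression with Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Kang and Li proposed a global test and a multiple test for the transition matrix of a high-dimensional vector autoregression observed with noise. We give a short, self-contained proof of their guarantees. We first reduce the test statistics to Gaussian quadratic forms with a well-conditioned correlation matrix. We then compare the number of large entries directly with a binomial variable, using one interpolation and Chernoff's bound. This single inequality yields both the Gumbel limit and false discovery rate control, under weaker conditions than the original ones. We also show that the accompanying theorem on the sparse EM algorithm is true as printed, but only because its hypothesis cannot be met.

## 1 Introduction

This article concerns the model

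$$
y_t=x_t+\epsilon_t,\qquad x_{t+1}=Ax_t+\eta_t, \tag{1}
$$

in which $y_1,\dots,y_T\in\mathbb R^p$ are observed and the stationary signal $x_t$ is not. The noise vectors $\epsilon_t\sim N(0,\sigma_\epsilon^2I)$ and $\eta_t\sim N(0,\sigma_\eta^2I)$ are all independent, and $\|A\|_2<1$. Given a matrix $A_0$ and a set $\mathcal S$ of entries, the global problem is to test whether $A=A_0$ on all of $\mathcal S$. The simultaneous problem is to test each entry of $\mathcal S$ while controlling the false discovery rate (FDR).

Lyu, Kang and Li (2020), henceforth LKL, prove five theorems about this model. Theorem 1, their main statement on estimation, concerns a sparse EM algorithm. Theorems 2–5 are the inference guarantees, and apply to any sufficiently accurate estimators. We prove all five and keep their numbering. Our substantive contribution is the proof of Theorems 2–5, since Theorem 1 turns out to be vacuous. All references are to the September 2020 preprint; we have not examined its supplement or the journal version.

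LKL extend the covariance tests of Cai and Jiang (2011), Cai, Liu and Xia (2013) and Liu (2013), and report that this takes new concentration inequalities and Gaussian approximations for dependent data. The shortest route to their Gumbel limit that we can assemble from the literature has two stages. Koike (2019, Theorem 3.1) replaces quadratic forms by a correlated Gaussian vector, using a smoothed maximum and Gaussian anti-concentration. An extreme value theorem for that vector then applies, as in Berman (1964) or Cai, Liu and Xia (2014). Steland (2023) takes a similar two-stage approach to sample covariances. FDR control needs a further argument, usually through sharp moderate deviations for single statistics and for pairs (Liu, 2013).

Our proof has three steps. First, we show that the underlying quadratic forms have a correlation matrix with bounded condition number. Second, we interpolate from these forms directly to *independent* normal variables, with a test function that depends only on a smoothed count of exceedances. Its second derivatives vanish unless the coordinates involved are large, so crude upper bounds on tails suffice. Third, we read off both limit theorems from the binomial distribution. No anti-concentration inequality, sharp moderate deviation theorem, inclusion–exclusion or blocking is needed.

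The ingredients have known sources. The interpolation formula is that of Nourdin, Peccati and Viens (2014), and Koike (2019) uses the concentration of its kernel. Splitting pairs by the size of their correlation is Berman's device. The residual expansion follows Liu (2013) and LKL, and the treatment of the FDR threshold follows Liu (2013) and Liu and Shao (2014). Ding et al. (2025) give related Gaussian approximations for order statistics. What we add is the combined comparison in Proposition 2 and its use for both tests.

Throughout, $1-\|A\|_2$ is bounded away from zero, and the two variances are bounded away from zero and infinity. This is how we read the model assumptions of LKL; such uniformity is implicit in the constants of their Proposition 1. The letters $c,C$ denote positive constants that may depend on these bounds. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral (or Euclidean), Frobenius and entrywise maximum norms, and $A_{i:}$ for a row. Set

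$$
G(t)=2\{1-\Phi(t)\},\qquad N_t(z)=\#\{a:|z_a|>t\}.
$$

Section 2 treats the EM theorem, Section 3 the test statistics, and Section 4 the two tests. Section 5 closes with remarks, and the Appendix contains the proofs.

## 2 Sparse EM Estimation

Let $\Theta_*=(A,\sigma_\eta^2,\sigma_\epsilon^2)$ be the true parameter and $\ell$ the complete-data log-likelihood. Put $q(\Theta)=\mathbb E\,\ell(\Theta)$, and let $M(\Theta)$ maximize $\Theta'\mapsto\mathbb E[\mathbb E_\Theta\{\ell(\Theta')\mid y\}]$. The set $\mathcal B(\lambda,r)$ consists of the parameters whose variances have relative error at most $\lambda$ and whose matrix has entrywise error at most $r$.

Theorem 1 of LKL requires their Assumption 1 for some $\lambda\in(0,1)$ and $r>0$. That assumption says that, for some $\kappa\in(0,1)$,

$$
|\partial_\theta q\{M(\Theta)\}|\le\kappa\,|\partial_\theta^2q(\Theta_*)|\,|\theta-\theta_*| \tag{2}
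$$

for every $\Theta\in\mathcal B(\lambda,r)$ and every scalar coordinate $\theta$ of $\Theta$. The theorem concludes with five bounds on the $k$th iterate. For fixed $\kappa$ and $\lambda$, the first has the form

$$
|\hat\sigma_{\epsilon,k}^2-\sigma_\epsilon^2|\le\kappa^k|\hat\sigma_{\epsilon,0}^2-\sigma_\epsilon^2|+C\sqrt{\log p/(pT)}. \tag{3}
$$

**Theorem 1.** *Fix $\lambda\in(0,1)$ and $r>0$, and let $\Theta_0=(A,(1+\lambda)\sigma_\eta^2,\sigma_\epsilon^2)\in\mathcal B(\lambda,r)$.*

*(i) Inequality (2) fails at $\Theta_0$ for every $\kappa$. Hence Theorem 1 of LKL holds vacuously, as do their Propositions 2 and 3, which share this hypothesis.*

*(ii) Started at $\Theta_0$, the algorithm satisfies $\hat\sigma_{\epsilon,1}^2\le\sigma_\epsilon^2-c\lambda$ with probability at least $1-C/(\lambda^2pT)$.*

Part (i) proves the printed statement, but it is not a convergence guarantee, and we claim none. Part (ii) shows that (3) fails at $k=1$ for large $T$. The statement therefore cannot be rescued by replacing (2) with a condition that such a neighborhood does satisfy. Nothing below relies on the EM algorithm.

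## 3 Test Statistics

Let $\hat A,\hat\sigma_\eta^2,\hat\sigma_\epsilon^2$ be arbitrary estimators. Define

$$
e_t=y_{t+1}-Ay_t=\eta_t+\epsilon_{t+1}-A\epsilon_t,
$$

and let $\hat e_t$ be $y_{t+1}-\hat Ay_t$ minus its average over $1\le t\le T-1$. The statistics of LKL are

$$
H_{ij}=\frac{\sum_{t=2}^{T-1}\{\hat e_{t,i}\hat e_{t-1,j}+(\hat\sigma_\eta^2+\hat\sigma_\epsilon^2)\hat A_{ij}-\hat\sigma_\eta^2A_{0,ij}\}}{\sqrt{T-2}\,\hat\sigma_{ij}},
$$

where $\hat\sigma_{ij}^2$ is the plug-in estimate of

$$
\sigma_{ij}^2=(\sigma_\eta^2+\sigma_\epsilon^2+\sigma_\epsilon^2\|A_{i:}\|_2^2)(\sigma_\eta^2+\sigma_\epsilon^2+\sigma_\epsilon^2\|A_{j:}\|_2^2)+\sigma_\epsilon^4(A_{ij}^2+2A_{ii}A_{jj}).
$$

Let $H^\circ_{ij}$ be the same statistic with $A$ in place of $A_0$. Let $\Delta_1$ and $\Delta_2$ be the largest $\ell_1$ and $\ell_2$ norms of a row of $\hat A-A$, and put

$$
\Delta_\epsilon=|\hat\sigma_\epsilon^2-\sigma_\epsilon^2|,\qquad \Delta_\eta=|\hat\sigma_\eta^2-\sigma_\eta^2|,\qquad \Delta_\sigma=\max_{i,j}|\hat\sigma_{ij}^2-\sigma_{ij}^2|.
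$$

Finally, let $F_{ij}$ be $\sum_{t=2}^{T-1}e_{t,i}e_{t-1,j}$, standardized to have mean zero and variance one.

We call a random vector $(F_a)$ **$(K,\delta)$-regular** if

- $F_a=g^\top Q_ag-\operatorname{tr}Q_a$ for one standard normal vector $g$ and symmetric matrices $Q_a$ with $\|Q_a\|_2\le\delta$;
- each $F_a$ has variance one, and the correlation matrix $(\rho_{ab})$ has its eigenvalues in $[1/K,K]$.

Every subvector of a regular vector is regular.

**Proposition 1.** *(i) The vector $(F_{ij})$ is $(K,C/\sqrt T)$-regular, with $K=(1+4\sigma_\epsilon^2/\sigma_\eta^2)^2$.*

*(ii) If $p\to\infty$, $\log p=o(T)$, $\Delta_1=O_p(1)$ and $\Delta_\sigma=o_p(1)$, then*

$$
|H^\circ_{ij}-F_{ij}|\le O_p(1)\{\omega+(\Delta_\sigma+T^{-1})|F_{ij}|\},
$$

*where the factor $O_p(1)$ does not depend on $(i,j)$, and*

$$
\omega=\Delta_1\sqrt{\log p}+\sqrt T(\Delta_2^2+\Delta_\epsilon+\Delta_\eta)+\log p/\sqrt T.
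$$

**Theorem 2.** *Let $p,T\to\infty$, and assume that*

*(a) $\Delta_1=o_p\{(\log p)^{-1/2}\}$, $\Delta_2=o_p(T^{-1/4})$, $\Delta_\epsilon+\Delta_\eta=o_p(T^{-1/2})$ and $\Delta_\sigma=o_p(1)$;*

*(b) $\log p=o(T^{1/2})$.*

*Then $H^\circ_{ij}\to N(0,1)$ in distribution, uniformly in $(i,j)$.*

Here and below, LKL require $\Delta_1$ to be smaller by a further factor $s_r\ge1$, a bound on the number of nonzero entries in a row of $A$. We do not need this factor.

## 4 Transition Matrix Inference

### 4.1 Comparison of exceedance counts

Both tests rest on the following inequality.

**Proposition 2.** *Let $F\in\mathbb R^n$ be $(K,\delta)$-regular and let $Z\sim N(0,I_n)$. Write $L=\log n$, and assume $L\ge12$ and $\delta L^{3/2}\le1$. Let $(U,U')$ be either $(F,Z)$ or $(Z,F)$. For $0\le t\le\sqrt{2L}$, $k\ge0$ and $w,d>0$,*

$$
\mathbb P\{N_{t+w}(U)\ge k+d\}\le\mathbb P\{N_t(U')>k\}+\frac{C_K}{w^2}\Big(1+\frac{ne^{-t^2/2}}d\Big)^2\big(\delta\sqrt L+n^{-1/(3K)}\big).
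$$

The count $N_t(Z)$ is binomial with mean $nG(t)$. Taking $k=0$ and $d=1$ compares maxima. Taking $d$ to be a small fraction of the mean transfers the law of large numbers.

### 4.2 Global inference

From now on, $n=|\mathcal S|\to\infty$ and $L=\log n\le2\log p$. The accuracy required of the estimators is

$$
\Delta_1+\Delta_\sigma=o_p\Big(\frac1{\log p}\Big),\qquad \Delta_2^2+\Delta_\epsilon+\Delta_\eta=o_p\Big(\frac1{\sqrt{T\log p}}\Big). \tag{4}
$$

**Theorem 3.** *Assume that*

*(a) the estimators satisfy (4);*

*(b) $\log p=o(T^{1/5})$.*

*If $A=A_0$ on $\mathcal S$, then for every real $x$,*

$$
\mathbb P\Big(\max_{\mathcal S}H_{ij}^2-2L+\log L\le x\Big)\to\exp(-e^{-x/2}/\sqrt\pi).
$$

LKL assume $\log p=o(T^{1/7})$. Their level-$\alpha$ test rejects when

$$
\max_{\mathcal S}H_{ij}^2>2L-\log L-\log\pi-2\log\{-\log(1-\alpha)\}.
$$

Fix $c_0>\sqrt2$, and call an entry of $\mathcal S$ *strong* if

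$$
\sigma_\eta^2|A_{ij}-A_{0,ij}|/\sigma_{ij}\ge c_0\sqrt{L/T}.
$$

**Theorem 4.** *Let the conditions of Theorem 3 hold uniformly over a class of parameters, each having at least one strong entry. Then the power of the test tends to one uniformly over the class.*

The theorem of LKL is the case $c_0=2\sqrt2$.

### 4.3 Simultaneous inference with FDR control

Let $\mathcal H_0\subseteq\mathcal S$ be the set of true null entries, and let $n_0=|\mathcal H_0|$. Let $R(t)$ and $V(t)$ count the entries with $|H_{ij}|>t$ in $\mathcal S$ and in $\mathcal H_0$, respectively. For $\beta\in(0,1)$, the procedure rejects the entries with $|H_{ij}|>\hat t$, where

$$
\hat t=\inf\big\{0<t\le\sqrt{2L}:\ nG(t)\le\beta\,(R(t)\vee1)\big\}.
$$

If this set is empty, $\hat t=\sqrt{2L}$. Put $\mathrm{FDP}=V(\hat t)/(R(\hat t)\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

**Theorem 5.** *Assume that*

*(a) the number $n_1$ of strong entries tends to infinity;*

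*(b) the estimators satisfy (4);*

*(c) $n_0\ge c_1n$ for a constant $c_1>0$;*

*(d) $\log p=o(T^{1/7})$.*

*Then $\mathrm{FDP}/(\beta n_0/n)\to1$ in probability, and $\mathrm{FDR}/(\beta n_0/n)\to1$.*

This contains Theorem 5 of LKL. Their Assumption 5 implies (a) with $c_0=2\sqrt2$, because $4\sqrt{\log p}\ge2\sqrt{2L}$. Their polynomial bound on $p$ implies (d). Their Assumption 6, on correlations between the statistics, is not needed.

## 5 Discussion

The time series structure enters the analysis of the tests only through Proposition 1. The rest applies to any statistics that are uniformly close to a regular vector of quadratic forms. Gaussian noise, which is part of model (1), is essential to our integration by parts. Whether the sparse EM iterates satisfy (4) under attainable hypotheses is a separate question, which we do not settle.

## Appendix: Proofs

### A.1 A bound for quadratic forms

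The following lemma is standard; compare Laurent and Massart (2000).

**Lemma 1.** *Let $X=g^\top Qg-\operatorname{tr}Q$, with $Q$ symmetric and $g$ standard normal. Then $\operatorname{Var}X=2\|Q\|_F^2$, and for $|u|\|Q\|_2\le1/4$,*

$$
\big|\log\mathbb Ee^{uX}-u^2\|Q\|_F^2\big|\le3|u|^3\|Q\|_2\|Q\|_F^2. \tag{5}
$$

*If $\|Q\|_F\le\gamma$, $\|Q\|_2\le\gamma^2$ and $0\le t\le1/(4\gamma)$, then*

$$
\mathbb P(|X|\ge3t\gamma)\le2e^{-t^2}. \tag{6}
$$

*Proof.* In terms of the eigenvalues $\lambda_j$ of $Q$,

$$
\log\mathbb Ee^{uX}=\sum_j\sum_{k\ge2}\frac{(2u\lambda_j)^k}{2k}.
$$

The terms with $k=2$ give $u^2\|Q\|_F^2$, and the others total at most $\frac83\sum_j|u\lambda_j|^3$ in absolute value. For (6), take $u=\pm t/\gamma$. Then $\mathbb Ee^{uX}\le e^{2t^2}$, and Markov's inequality applies. ∎

### A.2 Proof of Theorem 1

Stack the time points into vectors $x,y\in\mathbb R^{pT}$, and let $\Sigma_x=\operatorname{Cov}(x)$. Then $\operatorname{tr}\Sigma_x\ge pT\sigma_\eta^2$. Summing the series $x_t=\sum_{k\ge0}A^k\eta_{t-1-k}$ gives

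$$
\|\Sigma_x\|_2\le\sigma_\eta^2/(1-\|A\|_2)^2\le C. \tag{7}
$$

The log-likelihood depends on the measurement variance $s$ only through $-\frac{pT}2\log s-\|y-x\|_2^2/(2s)$. Its EM update is therefore the conditional mean of $\|y-x\|_2^2/(pT)$, and $\partial_sq$ vanishes only at $s=\sigma_\epsilon^2$.

Under $\Theta_0$, the covariance of $y$ is $\Omega=\sigma_\epsilon^2I+(1+\lambda)\Sigma_x$. Given $y$, the vector $y-x$ is then normal with mean $\sigma_\epsilon^2\Omega^{-1}y$ and covariance $\sigma_\epsilon^2I-\sigma_\epsilon^4\Omega^{-1}$. Hence

$$
\hat\sigma_{\epsilon,1}^2=\sigma_\epsilon^2+\frac{\sigma_\epsilon^4}{pT}\big(y^\top\Omega^{-2}y-\operatorname{tr}\Omega^{-1}\big).
$$

The true covariance of $y$ is $\Omega-\lambda\Sigma_x$. So the corresponding coordinate of $M(\Theta_0)$ is

$$
\mathbb E\hat\sigma_{\epsilon,1}^2=\sigma_\epsilon^2-\frac{\lambda\sigma_\epsilon^4}{pT}\operatorname{tr}(\Omega^{-2}\Sigma_x)\le\sigma_\epsilon^2-2c\lambda.
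$$

For this coordinate, the left side of (2) is positive and the right side is zero, which proves (i). Since $\Omega\succeq\sigma_\epsilon^2I$, Lemma 1 and (7) give $\operatorname{Var}\hat\sigma_{\epsilon,1}^2\le C/(pT)$. Chebyshev's inequality proves (ii). ∎

### A.3 Proof of Proposition 1

(i) The stacked vector $e=(e_t)_{t<T}$ is $\eta$ plus the image of $\epsilon$ under a linear map of norm at most 2. Its covariance $\Sigma$ thus has eigenvalues in $[\sigma_\eta^2,\sigma_\eta^2+4\sigma_\epsilon^2]$. For a $p\times p$ matrix $\Lambda$, write

$$
(T-2)^{-1/2}\sum_{t=2}^{T-1}e_t^\top\Lambda e_{t-1}=e^\top Be.
$$

Here $B$ is symmetric, with the block $\Lambda/(2\sqrt{T-2})$ in each position $(t,t-1)$. Therefore

$$
2\|B\|_F^2=\|\Lambda\|_F^2,\qquad \|B\|_2\le\|\Lambda\|_2/\sqrt{T-2}.
$$

Writing $e=\Sigma^{1/2}g$, we find that the variance $2\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2$ lies between $\sigma_\eta^4\|\Lambda\|_F^2$ and $(\sigma_\eta^2+4\sigma_\epsilon^2)^2\|\Lambda\|_F^2$.

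It follows that the covariance matrix of the $p^2$ variables $(T-2)^{-1/2}\sum_te_{t,i}e_{t-1,j}$ has its eigenvalues in $[\sigma_\eta^4,K\sigma_\eta^4]$. Its diagonal entries $v_{ij}$ lie in the same interval. Standardizing proves (i).

(ii) The nonzero autocovariances $\Gamma_h=\mathbb Ee_{t+h}e_t^\top$ are

$$
\Gamma_0=(\sigma_\eta^2+\sigma_\epsilon^2)I+\sigma_\epsilon^2AA^\top,\qquad \Gamma_1=\Gamma_{-1}^\top=-\sigma_\epsilon^2A.
$$

By the Gaussian fourth-moment formula, the lag-$h$ autocovariance of $e_{t,i}e_{t-1,j}$ is $\Gamma_{h,ii}\Gamma_{h,jj}+\Gamma_{h+1,ij}\Gamma_{h-1,ji}$. Summing gives

$$
v_{ij}=\sigma_{ij}^2-2\sigma_\epsilon^4A_{ii}A_{jj}/(T-2). \tag{8}
$$

Let $\langle\cdot\rangle$ denote the average over $2\le t\le T-1$, and set $D=\hat A-A$ and $\nu=\sqrt{\log p/T}$. From (1),

$$
\mathbb Ey_te_{t-1}^\top=(\sigma_\eta^2+\sigma_\epsilon^2)I,\qquad \mathbb Ee_ty_{t-1}^\top=0,\qquad \|\mathbb Ey_ty_{t-1}^\top\|_2\le C.
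$$

The three corresponding averages are within $O_p(\nu)$ of these means in maximum norm. Indeed, the stacked vector $(y,e)$ has a covariance of bounded norm by (7). Each entry of an average is a quadratic form in this vector, whose matrix has spectral norm $O(T^{-1})$ and Frobenius norm $O(T^{-1/2})$. Now apply (6) with $\gamma=C/\sqrt T$ and $t=\sqrt{3\log p}$, and take a union bound.

The time averages of $y_t$ and $e_t$ have normal coordinates with variance $O(1/T)$, so they too are $O_p(\nu)$. Hence centering the residuals $e_t-Dy_t$ changes their lagged average product by $O_p(\nu^2)$. In maximum norm,

$$
\begin{aligned}
\langle\hat e_t\hat e_{t-1}^\top\rangle
&=\langle e_te_{t-1}^\top\rangle-D\langle y_te_{t-1}^\top\rangle-\langle e_ty_{t-1}^\top\rangle D^\top+D\langle y_ty_{t-1}^\top\rangle D^\top+O_p(\nu^2)\\
&=\langle e_te_{t-1}^\top\rangle-(\sigma_\eta^2+\sigma_\epsilon^2)D+O_p(\Delta_1\nu+\Delta_2^2+\nu^2).
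\end{aligned}
$$

The term quadratic in $D$ was bounded by $C\Delta_2^2+O_p(\Delta_1^2\nu)$, by separating $\langle y_ty_{t-1}^\top\rangle$ into its mean and its deviation. The correction in $H^\circ$ is

$$
(\hat\sigma_\eta^2+\hat\sigma_\epsilon^2)\hat A-\hat\sigma_\eta^2A=(\sigma_\eta^2+\sigma_\epsilon^2)D-\Gamma_1+O_p(\Delta_\epsilon+\Delta_\eta).
$$

Adding the last two displays gives $\hat\sigma_{ij}H^\circ_{ij}=\sqrt{v_{ij}}F_{ij}+O_p(\omega)$, uniformly in $(i,j)$. Divide by $\hat\sigma_{ij}$ and use (8). ∎

### A.4 Proof of Theorem 2

Take any sequence of entries $(i,j)$. Since $\omega=o_p(1)$ and $\operatorname{Var}F_{ij}=1$, Proposition 1 gives $H^\circ_{ij}-F_{ij}=o_p(1)$. By (5), $\mathbb Ee^{uF_{ij}}\to e^{u^2/2}$ for every real $u$. So $H^\circ_{ij}\to N(0,1)$ along every such sequence, which is the assertion. ∎

### A.5 Proof of Proposition 2

Constants here depend only on $K$. Put $m=ne^{-t^2/2}\ge1$.

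**Step 1: interpolation.** Fix a smooth nondecreasing function $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define the smooth function

$$
f(z)=\chi\Big(\frac1d\Big\{\sum_a\chi\Big(\frac{|z_a|-t}w\Big)-k\Big\}\Big).
$$

Since $\mathbf 1\{N_{t+w}(z)\ge k+d\}\le f(z)\le\mathbf 1\{N_t(z)>k\}$, it suffices to bound $|\mathbb Ef(F)-\mathbb Ef(Z)|$. The chain rule gives

$$
|\partial_{ab}f(z)|\le\frac C{w^2}\Big(\frac1{d^2}+\frac{\mathbf 1\{a=b\}}d\Big)\mathbf 1\{|z_a|>t,\ |z_b|>t\}. \tag{9}
$$

Let $\tau_{ab}=2g^\top Q_aQ_bg$, whose mean is $\rho_{ab}$. For smooth bounded $\varphi$ with bounded gradient, apply the Gaussian identity $\mathbb E\,g^\top\xi(g)=\mathbb E\operatorname{div}\xi(g)$ to $\xi=\varphi(F)Q_ag$. This gives

$$
\mathbb EF_a\varphi(F)=\sum_b\mathbb E\,\tau_{ab}\,\partial_b\varphi(F).
$$

Take $Z$ independent of $g$, and set $W=\sqrt sF+\sqrt{1-s}\,Z$ for $0<s<1$. Differentiating in $s$ and integrating by parts in both $g$ and $Z$, we get

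$$
\frac{\mathrm d}{\mathrm ds}\mathbb Ef(W)=\frac12\sum_{a,b}\mathbb E\big[(\tau_{ab}-\mathbf 1\{a=b\})\,\partial_{ab}f(W)\big]. \tag{10}
$$

**Step 2: tail bounds.** Let $E_{ab}=\{|W_a|>t,\ |W_b|>t\}$. Suppose $\theta$ has at most two nonzero coordinates, each of size at most $\sqrt{2L}$. The matrix of $\theta^\top F$ then has spectral norm at most $2\sqrt{2L}\,\delta\le1/4$ and Frobenius norm at most $2\sqrt L$. By (5) and $\delta L^{3/2}\le1$,

$$
\mathbb Ee^{\theta^\top W}\le C\exp\{\operatorname{Var}(\theta^\top W)/2\}.
$$

For one coordinate, take $\theta_a=\pm t$. For $a\ne b$, put $\rho=|\rho_{ab}|$ and take $\theta_a,\theta_b=\pm t/(1+\rho)$, with all four choices of signs. The variance is then at most $2t^2/(1+\rho)$. Markov's inequality yields

$$
\mathbb P(E_{aa})\le Ce^{-t^2/2},\qquad \mathbb P(E_{ab})\le Ce^{-t^2/(1+\rho)}\le Ce^{-t^2}n^{2\rho/(1+\rho)}. \tag{11}
$$

Next, $\tau_{ab}-\rho_{ab}$ is the centered form with matrix $Q_aQ_b+Q_bQ_a$. Since $\|Q_a\|_F^2=1/2$, Lemma 1 applies with $\gamma=\sqrt2\,\delta$. This form has standard deviation at most $2\delta$, and its absolute value exceeds $9\delta\sqrt L$ with probability at most $2n^{-4}$. Splitting at that level and using Cauchy–Schwarz,

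$$
\mathbb E|\tau_{ab}-\rho_{ab}|\mathbf 1_{E_{ab}}\le9\delta\sqrt L\,\mathbb P(E_{ab})+3\delta n^{-2}. \tag{12}
$$

As $n^{-2}\le e^{-t^2}$, the last term is absorbed when we insert (11).

**Step 3: summation.** By (9), (11) and (12), the diagonal terms of (10) total at most

$$
Cw^{-2}(d^{-1}+d^{-2})\,m\,\delta\sqrt L.
$$

The other terms total at most

$$
\frac{Cm^2}{w^2d^2}\cdot\frac1{n^2}\sum_{a\ne b}\big(|\rho_{ab}|+\delta\sqrt L\big)\,n^{2|\rho_{ab}|/(1+|\rho_{ab}|)}. \tag{13}
$$

Regularity gives $\sum_{a,b}\rho_{ab}^2\le K^2n$. Applied to two coordinates, it also gives $|\rho_{ab}|\le1-1/K$ for $a\ne b$. We split the pairs into two groups.

- If $|\rho_{ab}|\le1/L$, the power of $n$ in the summand is at most $e^2$. Cauchy–Schwarz gives $\sum|\rho_{ab}|\le Kn^{3/2}$, so these pairs contribute at most $Cn^2(n^{-1/2}+\delta\sqrt L)$ to the sum.
- At most $K^2nL^2$ pairs remain. For each, the exponent equals $1-(1-|\rho_{ab}|)/(1+|\rho_{ab}|)\le1-1/(2K)$. They contribute at most $CL^2n^{2-1/(2K)}$.

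Thus (13) is at most $Cw^{-2}(m/d)^2(\delta\sqrt L+n^{-1/(3K)})$. Add the diagonal terms, use $m\ge1$, and integrate over $s$. ∎

### A.6 Proof of Theorem 3

By (5) with $u=\pm3\sqrt{\log p}$ and a union bound, $\max_{i,j}|F_{ij}|=O_p(\sqrt{\log p})$. Proposition 1 and (4) now give, whether or not the null hypothesis holds,

$$
\max_{i,j}|H^\circ_{ij}-F_{ij}|=o_p(L^{-1/2}). \tag{14}
$$

Restrict $F$ to $\mathcal S$, where $H=H^\circ$. Fix $h>0$, and let $u=(2L-\log L+x)^{1/2}$ and $w=h/\sqrt L$. For large $n$, both $t=u-2w$ and $t=u+w$ lie in $[0,\sqrt{2L}]$ and satisfy $ne^{-t^2/2}=O(\sqrt L)$.

Apply Proposition 2 at these two levels with $k=0$ and $d=1$. The error is $O\{L^2(\sqrt{L/T}+n^{-1/(3K)})\}$, which tends to zero because $L^5=o(T)$. Together with (14), this gives

$$
\mathbb P(\|Z\|_{\max}\le u-2w)-o(1)\le\mathbb P\Big(\max_{\mathcal S}|H_{ij}|\le u\Big)\le\mathbb P(\|Z\|_{\max}\le u+2w)+o(1).
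$$

The outer probabilities equal $\{1-G(u\mp2w)\}^n$. Since $G(t)\sim\sqrt{2/\pi}\,t^{-1}e^{-t^2/2}$,

$$
nG(u\mp2w)\to\pi^{-1/2}e^{-x/2\pm2\sqrt2h}.
$$

Let $h\downarrow0$. ∎

### A.7 Proof of Theorem 4

For a strong entry,

$$
|H_{ij}-H^\circ_{ij}|=\sqrt{T-2}\,\hat\sigma_\eta^2|A_{ij}-A_{0,ij}|/\hat\sigma_{ij}\ge\{c_0-o_p(1)\}\sqrt L.
$$

By (14) and Chebyshev's inequality, uniformly over strong entries and over the parameter class,

$$
\mathbb P(|H_{ij}|\le\sqrt{2L})\le\mathbb P\{|F_{ij}|\ge(c_0-\sqrt2)\sqrt L/2\}+o(1)=o(1). \tag{15}
$$

The critical value of the test is below $2L$ for large $n$. ∎

### A.8 Proof of Theorem 5

**Step 1: the threshold.** By (15) and Markov's inequality, $R(\sqrt{2L})\ge n_1/2$ with probability tending to one. Define $t_*$ by $nG(t_*)=\beta n_1/2$. Since $G(t)\le e^{-t^2/2}$ and $n_1\to\infty$, we have $0<t_*\le\sqrt{2L}$ for large $n$.

On the event above, $t_*$ belongs to the set defining $\hat t$, so $\hat t\le t_*$. Every member $t$ of that set has $G(t)\le\beta$, so $\hat t>0$. Approach $\hat t$ from within the set, and then from the left. As $G$ is continuous and $R$ is nonincreasing, we obtain $nG(\hat t)=\beta(R(\hat t)\vee1)$. Therefore

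$$
\frac{\mathrm{FDP}}{\beta n_0/n}=\frac{V(\hat t)}{n_0G(\hat t)}.
$$

The left side is always at most $1/(\beta c_1)$. Both assertions will thus follow from

$$
\sup_{0\le t\le t_*}\Big|\frac{V(t)}{n_0G(t)}-1\Big|\to0\quad\text{in probability}. \tag{16}
$$

**Step 2: a grid.** Fix $h\in(0,1/2)$; implied constants may now depend on $h$. Define

$$
G(t_j)=(1+h)^{-j},\qquad \mu_j=n_0G(t_j),\qquad J=3+\max\{j:t_j\le t_*\}.
$$

Then $\mu_J\ge(1+h)^{-3}c_1\beta n_1/2\to\infty$. Consequently, for large $n$,

$$
t_J\le\sqrt{2\log n_0},\qquad J=O(L),\qquad \sum_{j\le J}\mu_j^{-1}=O(\mu_J^{-1})\to0.
$$

The Mills ratio bound $e^{-t^2/2}\le C(1+t)G(t)$ gives $n_0e^{-t_j^2/2}\le C\sqrt L\,\mu_j$. It also gives $|(\log G)'|\le C\sqrt L$ on $[0,t_J]$, so consecutive grid points are at least $w=ch/\sqrt L$ apart.

Restrict $F$ to $\mathcal H_0$. For $j<J$, apply Proposition 2 at $t=t_j$ twice:

- to $(F,Z)$, with $k=(1+h)\mu_j$ and $d=h\mu_j$;
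- to $(Z,F)$, with $k=(1-2h)\mu_{j+1}$ and $d=h\mu_{j+1}$.

With Chebyshev's inequality for the binomial counts, this gives

$$
\begin{aligned}
\mathbb P\{N_{t_{j+1}}(F)\ge(1+2h)\mu_j\}&\le(h^2\mu_j)^{-1}+\mathcal E,\\
\mathbb P\{N_{t_j}(F)\le(1-2h)\mu_{j+1}\}&\le(h^2\mu_{j+1})^{-1}+\mathcal E,
\end{aligned}
$$

where $\mathcal E=O\{L^2(\sqrt{L/T}+n^{-1/(3K)})\}$. Since $L^7=o(T)$, we have $J\mathcal E\to0$. So with probability tending to one, none of these $2J$ events occurs and, by (14), $\max_{\mathcal H_0}|H_{ij}-F_{ij}|\le w$.

**Step 3: monotonicity.** On this event, take $t\le t_*$ with $t_j\le t<t_{j+1}$. Then

$$
V(t)\ge N_{t_{j+2}}(F)\ge(1-2h)\mu_{j+3}.
$$

If $j\ge2$, then $V(t)\le N_{t_{j-1}}(F)\le(1+2h)\mu_{j-2}$. If $j\le1$, then $V(t)\le n_0\le(1+h)\mu_j$. Since $\mu_{j+1}\le n_0G(t)\le\mu_j$, we conclude that

$$
\frac{1-2h}{(1+h)^3}\le\frac{V(t)}{n_0G(t)}\le(1+2h)(1+h)^3.
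$$

As $h$ is arbitrary, (16) follows. ∎
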